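# Horizon-Free Global Optimization of Time-Indexed Policies by Noisy Policy Gradient with Stabilizing Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding a stabilizing controller in a policy class is known to keep policy gradients from exploding. We prove that it also makes *global* policy search possible at any horizon. We consider smooth nonlinear dynamics, bounded nonconvex rewards, and policies with $m$ periodic parameters per time step, all of which make the closed loop incrementally stable. From any initialization, policy gradient with Gaussian parameter noise then comes within $\varepsilon$ per step of the best policy in the class, in expectation. The number of rollouts depends on neither the horizon nor the state dimension. Gradients may come from a sufficiently accurate model or from observed rewards alone.

The count is exponential in $m\tau/\varepsilon$, up to logarithms, where $\tau$ is the closed-loop settling time. At fixed accuracy, no algorithm improves this exponent by more than logarithmic factors. Under quadratic growth and one more derivative, a final trust-region phase makes the count polynomial in $1/\varepsilon$. We also determine the price of model mismatch. With model derivatives wrong by $\Delta$, the worst-case long-run loss per step of the best-tuned method is of order $1/\log(1/\Delta)$, up to a factor $\log\log(1/\Delta)$.

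## 1 Introduction

A robot that learns on hardware must find a good policy for a long task from few trials. Westenbroek, Levy and Fridovich-Keil [1] proposed using an approximate physical model twice for this purpose. Its derivatives are evaluated along real trajectories to estimate the policy gradient, and it is used to design a tracking controller inside the policy. They showed that this controller removes the exponential dependence on the horizon $T$ from the bias, variance and smoothness of the gradient.

These are local properties, and they do not say whether learning finds a good policy. A long task involves many choices, such as the side on which to pass each obstacle, so its objective can have exponentially many local maxima. Adding noise lets gradient ascent escape them, but the general guarantees are exponential in the number of parameters. When the policy specifies a reference trajectory, that number is proportional to $T$.

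This paper shows that low-level feedback removes this exponential too. A stabilized robot forgets its past, so two policies can exchange their tails at a bounded change in combined reward. Noisy gradient ascent exploits this automatically and improves all parts of the task at once. Our contributions are:

- We prove a global guarantee for noisy policy gradient in which the settling time replaces the horizon (Theorem 1). It uses the smoothness and stability hypotheses of [1], with bounded rewards and time-indexed periodic parameters. It needs no convexity, gradient dominance, controllability or good initialization. Quadratic growth and bounded third derivatives give a polynomial rate (Theorem 2).
- We show that stability is responsible. Without the controller, the same method with constant tuning can need exponentially many iterations on the same system (Proposition 2). Under marginal stability, where all the bounds of [1] are polynomial, every algorithm can need exponentially many rollouts (Proposition 3).
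- We address the question in [1] of how much mismatch can be tolerated, measured in final performance. A derivative error $\Delta$ biases each block of the gradient by only $O(\Delta)$. Yet it can cost order $1/\log(1/\Delta)$ per step, even when training starts at the optimum (Proposition 4). Theorem 1 matches this up to a $\log\log$ factor.

## 2 Related Work

Differentiating a model along real trajectories goes back at least to [2]. For general nonlinear systems, analyses of this and related methods give stationarity or local regret [3, 4, 5]. Among them, [5] relies on a contraction property close to the one used here.

Global guarantees use structure that excludes bad local optima in the region searched. They cover linear-quadratic problems [6], small perturbations of them [7, 8], policy classes closed under policy improvement [9], and gradient-dominated costs with a surjectivity condition on the dynamics [10]. We allow exponentially many bad local optima.

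Gradient ascent with Gaussian noise is the unadjusted Langevin algorithm. Its use for global optimization is analyzed in [11], and with inexact and zeroth-order gradients in [12]. In the worst case, such general bounds are exponential in the dimension. Polynomial bounds are known for a class of block-separable objectives [13], whereas dynamics couple all time steps. Diffusion-based trajectory optimization is studied in [14, 15], and [14] raises the question of when it can reach global optimality.

Our tools come from statistical physics and sampling. One-dimensional lattice systems are known to satisfy log-Sobolev inequalities at every temperature [16], and tracking free energy per site is due to Holley [17]. We prove the quantitative version we need using canonical paths [18], in the cut-width form of [19]. Discrete steps are handled by the interpolation method of [20, 21]. To our knowledge, these tools have not previously been combined with incremental stability to obtain a horizon-free global guarantee for policy gradient.

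## 3 Problem Formulation

The real system and its model are
$$x_{t+1}=F_t(x_t,u_t),\qquad x_{t+1}=\hat F_t(x_t,u_t),$$
with $x_t\in\mathbb R^n$ and $x_0\sim\mathcal D$. The policy is $u_t=\pi_t(x_t,\theta_t)$. Each *block* $\theta_t$ lies in the torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, and $\theta=(\theta_0,\dots,\theta_{T-1})$.

The torus is a convenient way to describe bounded parameters. For example, a tracking controller may receive the reference $x_t^{\rm des}+c\sin\theta_t$, with the sine taken coordinatewise. Blocks may also set controller gains.

Define
$$r_t(\theta)=\mathbb E[R_t(x_t)],\qquad \mathcal J(\theta)=\sum_{t=1}^T r_t(\theta),\qquad \operatorname{Gap}(\theta)=\frac{\mathcal J^*-\mathcal J(\theta)}{T},$$
where the expectation is over real trajectories and $\mathcal J^*=\max_\theta\mathcal J(\theta)$.

Let $f_t(x,\vartheta)=F_t(x,\pi_t(x,\vartheta))$ be the closed-loop map. Along a real trajectory, put
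$$A_t=\partial_xf_t,\qquad B_t=\partial_\vartheta f_t,\qquad \Phi_{t,s}=A_{t-1}\cdots A_{s+1}\quad(t>s),$$
where an empty product is the identity. Hats denote the same objects for the model, evaluated along the same real trajectory.

**Assumption 1.** The maps $f_t,\hat f_t,R_t$ are $C^2$. There are $L,M\ge1$, $\alpha>0$ and $\Delta\ge0$ such that the following hold along the real trajectory of every $\theta$ from every $x_0\in\operatorname{supp}\mathcal D$:

1. $0\le R_t\le1$, and the first and second derivatives of $f_t,\hat f_t,R_t$ have operator norm at most $L$.
2. $\|\hat A_t-A_t\|\le\Delta$ and $\|\hat B_t-B_t\|\le\Delta$.
3. $\|\Phi_{t,s}\|\le M\alpha^{t-s-1}$ and $\|\hat\Phi_{t,s}\|\le M\alpha^{t-s-1}$.

Apart from the bounded reward, these are the hypotheses used in [1, Remark 3 and Theorem 1], written for the closed loop. The embedded controller is *incrementally stabilizing* when $\alpha<1$. In that case we set
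$$S=\frac{M}{1-\alpha},\qquad H=L(1+LS)^3,\qquad \tau=\frac{2+\log(\pi\sqrt m\,H)}{1-\alpha},$$
and call $\tau$ the *settling time*. Throughout, $|\cdot|$ is the Euclidean norm, or the induced distance on the torus.

## 4 Adding Noise to the Approximate Policy Gradient

**Model-Based Estimator:** Block $s$ of the estimator of [1] is
$$g_s=\sum_{t>s}\nabla R_t(x_t)\,\hat\Phi_{t,s}\hat B_s. \tag{1}$$
Without the hats, its expectation is the true block gradient $\nabla_s\mathcal J$.

**Reward-Based Estimator:** If the model is only good enough to design the controller, one can use simultaneous perturbation [22] with a short credit window. Draw $\zeta$ uniformly from $\{\pm1\}^{mT}$, run the policy $\theta+\varrho\zeta$, and set
$$g_s=\frac{\zeta_s}{\varrho}\sum_{s<t\le\min(s+w,T)}R_t(x_t). \tag{2}$$

**Algorithm 1: Noisy Policy Gradient**

1. Choose $\theta^0$, a step size $\eta$, an inverse temperature $\beta$, a batch size $N$ and an iteration count $K$.
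2. For $k=0,\dots,K-1$:
   - Average (1) or (2) at $\theta^k$ over $N$ independent real rollouts, obtaining $g^k$.
   - Set $\theta^{k+1}=\theta^k+\eta g^k+\sqrt{2\eta/\beta}\,\xi^k$, with an independent $\xi^k\sim\mathcal N(0,I)$.
3. Return $\theta^K$.

With estimator (1) and $\beta=\infty$, this is the algorithm of [1] with a constant step size.

**Proposition 1.** *Let Assumption 1 hold with $\alpha<1$.*

*(a) We have $|\nabla_s\mathcal J|\le H$ and $\|\nabla^2\mathcal J\|\le H$. The batch average $g$ of (1) satisfies $\mathbb E|g-\nabla\mathcal J|^2\le TH^2(\Delta^2+1/N)$.*

*(b) If $\theta_j=\theta'_j$ for all $j\ge s$, then*
$$\sum_{t\ge s}|r_t(\theta)-r_t(\theta')|\le\min\Big\{\tau,\ H\sum_{j<s}\alpha^{s-j-1}|\theta_j-\theta'_j|\Big\}. \tag{3}$$

*(c) For all policies $a,b$, all times $s$ and all $z,z'\in\mathbb T^m$,*
$$\big|\mathcal J(a)+\mathcal J(b)-\mathcal J(a_{<s},z,b_{>s})-\mathcal J(b_{<s},z',a_{>s})\big|\le2\tau. \tag{4}$$

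All proofs are in the appendix. Part (a) is a blockwise version of the estimates in [1]. Part (c) is the tail-exchange property, and it holds however far apart $a$ and $b$ are.

## 5 Key Challenges for Global Policy Search

**Running Example:** Consider the unstable scalar system of [1], with a second coordinate that records the input:
$$p_{t+1}=2p_t+u_t,\qquad y_{t+1}=u_t,\qquad p_0=y_0=0.$$
The model is exact. We compare the open-loop class $u_t=3\sin\theta_t$ with the feedback class $u_t=\sin\theta_t-2p_t$. The first class produces every trajectory of the second.

Feedback does not remove local maxima. A reward $R(p)$ gives the feedback class the objective $\sum_tR(\sin\theta_t)$. If $R$ has two strict peaks of different heights in $(-1,1)$, this objective has exponentially many suboptimal local maxima.

### 5.1 Instability Defeats Exploration

Without feedback, noise that is large enough to explore also destroys the trajectory.

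**Proposition 2.** *In the running example, let $R:\mathbb R^2\to[0,1]$ be smooth, supported in $[-1,1]\times[-1,-\frac14]$, and equal to $1$ at $(\frac12,-\frac12)$. Run Algorithm 1 with estimator (1) on the open-loop class from $\theta^0=0$. Then, as $T\to\infty$,*
$$\mathbb E\operatorname{Gap}(\theta^K)\ge\tfrac12-o(1),$$
*uniformly over $\eta>0$, $\beta\in(0,\infty]$ and $1\le K\le2^{T/8}$.*

### 5.2 Slow Forgetting Defeats Every Algorithm

In the next result, the learner knows the model and the reward and chooses inputs in $[-1,1]^m$ adaptively. It observes the states, and even the exact derivatives of the real dynamics along each rollout.

**Proposition 3.** *Let $m,h\ge1$ be integers, and let $T\ge2h$ be a multiple of $h$. There is a family of systems of state dimension $mh+1$, with a common model, that satisfy Assumption 1 with absolute $L,M$, with $\alpha=1-1/(2h)$ and with $\Delta=O((mh)^{-1/2})$. Every randomized learner using at most $\frac12e^{mh/8}-1$ rollouts has expected gap at least $1/4$ on some member.*

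Taking $h=T/2$ gives systems that satisfy Assumption 1 with $\alpha=1$ and absolute constants, yet require $e^{\Omega(mT)}$ rollouts. The polynomial bounds that [1] obtains at $\alpha=1$ therefore do not make global learning tractable.

### 5.3 A Small Bias Can Have a Large Effect

Suppose the reward encourages $\theta_{t+1}=2\theta_t$. The parameters then behave like a gear train, in which a torque $\Delta$ on the last of $\ell$ gears becomes a torque of order $2^\ell\Delta$ on the first. This amplification comes from the reward, so stable dynamics do not prevent it.

**Proposition 4.** *There is $c>0$ with the following property. Let $\Delta>0$ be sufficiently small, and let $T$ be a multiple of $\lceil\log_2(1/\Delta)\rceil+1$. There is a problem with $m=1$ and linear $F,\hat F$ that satisfies Assumption 1 with this $\Delta$, with $\alpha=1/2$ and with absolute $L,M$. On it, Algorithm 1 with estimator (1) satisfies*
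$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\operatorname{Gap}(\theta^k)\ge\frac{c}{\log(1/\Delta)}$$
*for every $\theta^0$, $N$, $\eta\in(0,\frac15]$ and $\beta\in(0,\infty]$.*

## 6 Global Optimization Through Low-Level Feedback

**Running Example:** In the feedback class, $p_{t+1}=\sin\theta_t$ and $y_{t+1}=\sin\theta_t-2p_t$. The matrix $A_t$ is constant and nilpotent, so Assumption 1 holds with $\alpha=1/2$. The following main result shows that the task of Proposition 2 is then solved to any fixed accuracy in a number of rollouts independent of $T$.

**Theorem 1.** *Let Assumption 1 hold with $\alpha<1$. Fix $\beta\in[1,\infty)$, and put $q=e^{\beta\tau}$ and $\eta=q^{-14}$. Run Algorithm 1 with either*

- *estimator (1) and $N\ge q^{16}$, provided that $\Delta\le q^{-8}$; or*
- *estimator (2) with $w=\lceil9\tau\log q\rceil$, $\varrho=q^{-12}$ and $N\ge q^{44}$, in which case no condition on the model is needed.*

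*Then for every horizon $T$, every initialization and every $K\ge q^{24}$,*
$$\mathbb E\operatorname{Gap}(\theta^K)\le\frac{m}{2\beta}\log(30\beta H).$$
*In particular, for $\varepsilon\in(0,1)$, the choice $\beta=\frac m\varepsilon\log\frac{30mH}{\varepsilon}$ gives expected gap at most $\varepsilon$ using $(30mH/\varepsilon)^{O(m\tau/\varepsilon)}$ rollouts.*

**Dependence on the Settling Time:** With the constants of Proposition 3, we have $H=O(h^3)$ and $\tau=O(h\log(2mh))$. Estimator (2) reaches gap $1/5$ with $\exp(O(mh\log^2(2mh)))$ rollouts, while every algorithm needs more than $\frac12e^{mh/8}-1$. The exponent is thus optimal up to logarithmic factors.

**Dependence on the Mismatch:** If $0<\Delta\le e^{-8\tau}$, take $\beta=\log(1/\Delta)/(8\tau)$. For all large $K$, estimator (1) gives
$$\mathbb E\operatorname{Gap}(\theta^K)\le\frac{4m\tau\,\log\big(30H\log(1/\Delta)\big)}{\log(1/\Delta)}.$$
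For fixed $m,L,M,\alpha$, this matches Proposition 4 up to a factor of order $\log\log(1/\Delta)$.

The gear train has a nearly flat direction at its optimum. The following condition excludes this, and it still allows the exponentially many local maxima of the two-peak example.

**Assumption 2.** The maps $f_t,R_t$ are $C^3$, with third derivatives bounded by $L$ along real trajectories. There are $\kappa>0$ and nonempty finite sets $Z_s\subset\mathbb T^m$ such that every point of $\prod_sZ_s$ maximizes $\mathcal J$, and
$$\mathcal J^*-\mathcal J(\theta)\ge\kappa\sum_s\operatorname{dist}(\theta_s,Z_s)^2\qquad\text{for all }\theta.$$

**Theorem 2.** *In the setting of Theorem 1, let Assumption 2 hold. Follow Algorithm 1 with $\lceil2H^2\kappa^{-2}\log q\rceil$ steps of size $\kappa/H^2$, using the same estimator and no added noise. After each step, project block $s$ onto the ball of radius $\rho=\kappa/(3H^2)$ around $\theta_s^K$. The output has expected gap at most $Cq^{-c}$, where $C,c>0$ depend only on $m,L,M,\alpha,\kappa$.*

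*Hence $\operatorname{poly}(1/\varepsilon)$ rollouts suffice for expected gap $\varepsilon$ at every horizon, and estimator (1) only needs $\Delta$ polynomially small in $\varepsilon$.*

## 7 Limitations

The constants are far too large to guide tuning, and we report no experiments. We do not claim that the dependence on $\varepsilon$ is optimal among all algorithms. The guarantee concerns reward per step relative to the best policy in the class, so the total shortfall may be $\varepsilon T$.

Stability must hold for every policy in the class, which can fail for contact-rich systems or large reference corrections. The parameters must be indexed by time, so the shared-weight networks in the experiments of [1] are not covered. Finally, Propositions 2 and 4 concern constant step sizes and temperatures. Only Proposition 3 applies to all algorithms.

## A Proofs

Sections A.1–A.3 prove the positive results, using the lemmas in Section A.4. Sections A.5–A.7 prove the lower bounds.

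Densities are taken with respect to the uniform probability measure $\lambda$ on the relevant torus. Let $\mu\propto e^{\beta\mathcal J}$ be the Gibbs density, and let $\nu_k$ be the law of $\theta^k$. Write
$$\mathrm{KL}(\nu)=\mathbb E_\nu\log\frac\nu\mu,\qquad \mathrm{FI}(\nu)=\mathbb E_\nu\Big|\nabla\log\frac\nu\mu\Big|^2.$$
For $\beta\ge1$ we have $q\ge\beta e^\tau$. Since $H\ge8$, this gives
$$q\ge185,\qquad \beta\sqrt m\,H\le q/23,\qquad \log q=\beta\tau\le q/23. \tag{5}$$

### A.1 Proof of Proposition 1

**(a)** The chain rule gives
$$|\nabla_sr_t|\le L^2M\alpha^{t-s-1}\quad(t>s),\qquad \nabla_sr_t=0\quad(t\le s). \tag{6}$$
Thus $|\nabla_s\mathcal J|\le L^2S\le H$, and the same bound holds for each sample of (1). By the identity
$$\hat\Phi_{t,s}-\Phi_{t,s}=\sum_{s<j<t}\Phi_{t,j}(\hat A_j-A_j)\hat\Phi_{j,s},$$
the bias of block $s$ is at most $L(LS^2+S)\Delta\le H\Delta$. Adding the squared bias and the variance of each block gives the mean-square bound.

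For the Hessian, let primes denote derivatives along $\theta+\epsilon v$. Let $\|\cdot\|_p$ be the $\ell_p$ norm over time of the blockwise Euclidean norms. Put $a_t=|x_t'|+|v_t|$, with $v_T=0$. Starting from zero,
$$x'_{t+1}=A_tx'_t+B_tv_t,\qquad x''_{t+1}=A_tx''_t+D^2f_t[(x'_t,v_t),(x'_t,v_t)].$$
For $2\le p\le\infty$, Young's convolution inequality gives
$$\|a\|_p\le(1+LS)\|v\|_p,\qquad \|x''\|_{p/2}\le LS\|a\|_p^2.$$
Since $|(R_t(x_t))''|\le L(|x_t'|^2+|x_t''|)$, we obtain
$$\|r''\|_{p/2}\le H\|v\|_p^2. \tag{7}$$
The case $p=2$ bounds the Hessian.

Under Assumption 2, one more differentiation gives $\|x'''\|_1\le LS(3\|a\|_3\|x''\|_{3/2}+\|a\|_3^3)$. Also, $|(R_t(x_t))'''|\le L(|x_t'|^3+3|x_t'||x_t''|+|x_t'''|)$. Hölder's inequality then yields a bound needed later:
$$|D^3\mathcal J[v,v,v]|\le3L(1+LS)^5\|v\|_3^3\le3H^2\sum_s|v_s|^3. \tag{8}$$

**(b)** Integrate (6) along a shortest path from $\theta$ to $\theta'$. For $t\ge s$,
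$$|r_t(\theta)-r_t(\theta')|\le L^2M\sum_{j<s}\alpha^{t-j-1}|\theta_j-\theta_j'|.$$
Summing over $t$ gives the second bound in (3).

Each difference is also at most $\min\{1,\pi\sqrt mH\alpha^{t-s}\}$. Bound the first $\lceil\log(\pi\sqrt mH)/(1-\alpha)\rceil$ terms by $1$. The remaining terms sum to at most $1/(1-\alpha)$, so the total is at most $\tau$.

**(c)** The reward $r_t$ depends only on $\theta_{<t}$, so all terms with $t\le s$ cancel. For $t>s$, pair $b$ with $(a_{<s},z,b_{>s})$ and $a$ with $(b_{<s},z',a_{>s})$. Apply (3) at $s+1$ to each pair. ∎

### A.2 Proof of Theorem 1

We first check that both estimators satisfy, at every $\theta$,
$$\mathbb E|g-\nabla\mathcal J(\theta)|^2\le q^{-14}T. \tag{9}$$
For (1), this follows from Proposition 1(a) and (5).

For (2), note that $w\le q^2$ and $\alpha^w\le e^{-w/\tau}\le q^{-9}$. Expand each $r_t(\theta+\varrho\zeta)$ to first order. By (7) with $p=\infty$, the remainder is at most $\varrho^2Hm/2$. By (6), truncating the window changes the gradient by at most $H\alpha^w$. The bias of a block is therefore at most
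$$\tfrac12\varrho wHm^{3/2}+H\alpha^w\le q^{-7}/2.$$
Its variance is at most $mw^2/(\varrho^2N)\le q^{-14}/2$. This proves (9).

Lemma 3 now gives $\mathrm{KL}(\nu_K)\le T/q$.

At a maximizer $\theta^*$, we have $\mathcal J(\theta^*+v)\ge\mathcal J^*-H|v|^2/2$. Integrating over the cube of half-width $(\beta H)^{-1/2}$ gives
$$\int e^{\beta\mathcal J}d\lambda\ge e^{\beta\mathcal J^*}(e\pi^2\beta H)^{-mT/2}. \tag{10}$$
Because $\mathbb E_\nu\log\nu\ge0$ for every density $\nu$,
$$\frac Tq\ge\mathrm{KL}(\nu_K)\ge\beta T\,\mathbb E\operatorname{Gap}(\theta^K)-\frac{mT}2\log(e\pi^2\beta H).$$
The claimed bound follows from $e\pi^2e^{2/185}<30$.

For the last statement, put $y=30mH/\varepsilon$. Then $30\beta H=y\log y\le y^2$, so the gap is at most $\varepsilon$. The smallest admissible $N$ and $K$ have $NK=O(q^{68})$. ∎

### A.3 Proof of Theorem 2

Here $C,c$ depend only on $m,L,M,\alpha,\kappa$. Call time $s$ *bad* if $\operatorname{dist}(\theta_s,Z_s)>\rho$, and let $b$ be the number of bad times of $\theta^K$.

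**Few times are bad.** Take $d$ and $\gamma$ from Lemma 4, and let $W=[s-2d,s+2d]$. With the blocks outside $W$ fixed, any policy for which $s$ is bad lies at least $\gamma$ below the conditional maximum. Applying the argument for (10) to the blocks in $W$ gives
$$\mu(s\text{ is bad}\mid\theta_{W^c})\le p:=e^{-\beta\gamma}(e\pi^2\beta H)^{m(4d+1)/2}\le Cq^{-c}.$$

Let $P$ be a residue class of times modulo $2d+1$, and let $b_P$ count its bad times. For $s\in P$, all other times of $P$ lie outside $W$. Successive conditioning therefore gives $\mathbb E_\mu2^{b_P}\le(1+p)^{|P|}$.

The entropy inequality $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu)+\log\mathbb E_\mu e^\varphi$ and Lemma 3 imply $(\log2)\,\mathbb E_{\nu_K}b_P\le T/q+p|P|$. Summing over the classes gives $\mathbb Eb\le Cq^{-c}T$.

**The final steps contract.** Let $z_s\in Z_s$ be nearest to $\theta^K_s$. Lift to Euclidean space, and write the current iterate as $z+e$. At a good time, the projection ball contains $z_s$, so $|e_s|\le2\rho$ throughout. At a bad time, $|e_s|\le\pi\sqrt m+\rho$.

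Since the sets $Z_s$ are finite, Assumption 2 gives $\nabla\mathcal J(z)=0$ and $\nabla^2\mathcal J(z)\preceq-2\kappa I$. By (8) and the choice of $\rho$,
$$\langle e,\nabla\mathcal J(z+e)\rangle\le-2\kappa|e|^2+\tfrac32H^2\sum_s|e_s|^3\le-\kappa|e|^2+Cb.$$
Together with $|\nabla\mathcal J(z+e)|\le H|e|$, this yields
$$\big|e+\kappa H^{-2}\nabla\mathcal J(z+e)\big|^2\le(1-\kappa^2/H^2)|e|^2+Cb.$$

Projection does not increase the error at good times, and the bad times contribute at most $Cb$. Using (9) and Young's inequality, the next error $e^+$ satisfies
$$\mathbb E|e^+|^2\le\Big(1-\frac{\kappa^2}{2H^2}\Big)\mathbb E|e|^2+C\,\mathbb Eb+Cq^{-14}T.$$
Initially $|e|^2\le\pi^2mT$, so at the end $\mathbb E|e|^2\le Cq^{-c}T$. Finally, $\operatorname{Gap}(z+e)\le H|e|^2/(2T)$. ∎

### A.4 Supporting Lemmas

Write $\operatorname{Ent}(\varphi^2)=\mathbb E[\varphi^2\log\varphi^2]-\mathbb E[\varphi^2]\log\mathbb E[\varphi^2]$. We use three standard facts [23, Chapters 4–5]. On a torus of any dimension,
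$$\operatorname{Var}_\lambda\varphi\le\mathbb E_\lambda|\nabla\varphi|^2,\qquad \operatorname{Ent}_\lambda(\varphi^2)\le2\,\mathbb E_\lambda|\nabla\varphi|^2.$$
For any probability measure, Rothaus' lemma states that
$$\operatorname{Ent}(\varphi^2)\le\operatorname{Ent}\big((\varphi-\mathbb E\varphi)^2\big)+2\operatorname{Var}\varphi.$$

**Lemma 1.** *Let $I$ be an interval of at most $\ell=\lceil q^2\rceil$ times. Let $\mu_I$ be the conditional density of $\theta_I$ under $\mu$, given any values of the other blocks. Then $\operatorname{Ent}_{\mu_I}(\varphi^2)\le q^8\,\mathbb E_{\mu_I}|\nabla\varphi|^2$ for every $C^1$ function $\varphi$ of $\theta_I$.*

*Proof.* Draw $a,b$ independently from $\mu_I$, and change $b$ into $a$ one block at a time, from left to right. By Cauchy–Schwarz,
$$\operatorname{Var}_{\mu_I}\varphi\le\frac\ell2\sum_{s\in I}\mathbb E\big[\varphi(a_{<s},a_s,b_{>s})-\varphi(a_{<s},b_s,b_{>s})\big]^2.$$

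Fix $s$ and all blocks other than $a_s,b_s$. Put $c=(a_{<s},z,b_{>s})$ and $c'=(b_{<s},z',a_{>s})$. By (4),
$$\sup_{a_s,b_s}\mu_I(a)\mu_I(b)\le q^2\inf_{z,z'}\mu_I(c)\mu_I(c').$$
By the variance inequality on $\mathbb T^m$, the integral over $a_s,b_s$ in the $s$th term is therefore at most
$$2q^2\iint|\nabla_s\varphi(c)|^2\mu_I(c)\mu_I(c')\,d\lambda(z)\,d\lambda(z').$$
As the remaining blocks vary, $(c,c')$ ranges once over all pairs of configurations. Integrating them gives
$$\operatorname{Var}_{\mu_I}\varphi\le\ell q^2\,\mathbb E_{\mu_I}|\nabla\varphi|^2. \tag{11}$$

By (3), changing one block changes $\mathcal J$ by at most $\tau$. Hence $|\log\mu_I|\le\beta\tau\ell$. Also $|\nabla\log\mu_I|^2\le\beta^2H^2\ell$. The entropy inequality for $\lambda$, applied to $\varphi\sqrt{\mu_I}$, then gives
$$\operatorname{Ent}_{\mu_I}(\varphi^2)\le4\,\mathbb E_{\mu_I}|\nabla\varphi|^2+\Lambda\,\mathbb E_{\mu_I}\varphi^2,\qquad \Lambda=\ell(\beta^2H^2+\beta\tau).$$
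Apply this to $\varphi-\mathbb E_{\mu_I}\varphi$, and use Rothaus' lemma and (11). The resulting constant is $4+(\Lambda+2)\ell q^2$, which is at most $q^8$ by (5). ∎

**Lemma 2.** *For every $T$ and every smooth positive density $\nu$,*
$$\mathrm{KL}(\nu)\le q^8\,\mathrm{FI}(\nu)+\frac{T}{10q}.$$

*Proof.* Partition time into consecutive intervals $I$ of length $\ell$, the last possibly shorter. Write $\theta_<$ and $\theta_>$ for the blocks before and after $I$. The chain rule gives
$$\mathrm{KL}(\nu)=\sum_I\mathbb E_\nu\big[\log\nu(\theta_I\mid\theta_<)-\log\mu(\theta_I\mid\theta_<)\big].$$
Conditioning reduces entropy, so $\mathbb E_\nu\log\nu(\theta_I\mid\theta_<)\le\mathbb E_\nu\log\nu(\theta_I\mid\theta_{I^c})$.

For the second term, (4) gives
$$\mu(\theta_<,\theta_I,\theta_>)\,\mu(\theta_<,\theta_I',\theta_>')\le q^2\,\mu(\theta_<,\theta_I,\theta_>')\,\mu(\theta_<,\theta_I',\theta_>).$$
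Integrating the primed variables yields $\mu(\theta_I\mid\theta_{I^c})\le q^2\mu(\theta_I\mid\theta_<)$. For the last interval the two conditional densities coincide, and there are at most $T/\ell$ other intervals. Thus
$$\mathrm{KL}(\nu)\le\sum_I\mathbb E_\nu\log\frac{\nu(\theta_I\mid\theta_{I^c})}{\mu(\theta_I\mid\theta_{I^c})}+\frac{2T\log q}{\ell}.$$

Apply Lemma 1 to the square root of each density ratio. The corresponding summand is at most $q^8\,\mathbb E_\nu|\nabla_I\log(\nu/\mu)|^2$, and these terms sum to $q^8\,\mathrm{FI}(\nu)$. The last term is at most $T/(10q)$ by (5). ∎

**Lemma 3.** *In the setting of Theorem 1, the bound (9) implies $\mathrm{KL}(\nu_K)\le T/q$.*

*Proof.* A Gaussian of variance $\sigma^2$ wrapped onto the circle has density at most $1+\sqrt{2\pi}/\sigma$. Since $0\le\mathcal J\le T$, after one step we have
$$\mathrm{KL}(\nu_1)\le\beta T+mT\log\big(1+\sqrt{\pi\beta/\eta}\big)\le q^3T.$$

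For $k\ge1$, interpolate the next step by
$$X_u=\theta^k+ug^k+\sqrt{2/\beta}\,W_u,\qquad 0\le u\le\eta,$$
where $W$ is an independent Brownian motion. The density $\omega_u$ of $X_u$ is smooth and positive.

It also converges uniformly to $\nu_k$ as $u\downarrow0$. Indeed, given the randomness of the batch, $g^k$ is a $C^1$ function of $\theta^k$, with uniform bounds on it and its derivative. So $\theta\mapsto\theta+ug^k(\theta)$ is a near-identity diffeomorphism for small $u$.

Averaging the heat equation with constant drift over $(\theta^k,g^k)$ gives
$$\partial_u\omega_u=\operatorname{div}\big(\beta^{-1}\nabla\omega_u-\omega_u\,\mathbb E[g^k\mid X_u=\cdot\,]\big).$$
Integration by parts and Young's inequality yield
$$\begin{aligned}\frac{d}{du}\mathrm{KL}(\omega_u)&=-\frac{\mathrm{FI}(\omega_u)}\beta+\mathbb E\Big\langle\nabla\log\frac{\omega_u}\mu(X_u),\ g^k-\nabla\mathcal J(X_u)\Big\rangle\\&\le-\frac1{2\beta}\Big(\mathrm{FI}(\omega_u)-\beta^2\,\mathbb E|g^k-\nabla\mathcal J(X_u)|^2\Big).\end{aligned}$$

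By (9) and Proposition 1(a), $\mathbb E|g^k|^2\le4H^2T$. The Hessian bound and (5) then give
$$\beta^2\,\mathbb E|g^k-\nabla\mathcal J(X_u)|^2\le\beta^2T\big[2q^{-14}+2H^2(4\eta^2H^2+2m\eta/\beta)\big]\le q^{-12}T.$$
Combining this with Lemma 2,
$$\frac d{du}\mathrm{KL}(\omega_u)\le-\frac1{2\beta q^8}\Big(\mathrm{KL}(\omega_u)-\frac T{2q}\Big).$$

The total elapsed time is $(K-1)\eta\ge q^{10}/2$, and $q^2/(4\beta)\ge q$. Grönwall's inequality gives $\mathrm{KL}(\nu_K)\le T/(2q)+q^3e^{-q}T\le T/q$. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold with $\alpha<1$, and put $\gamma=\kappa\rho^2/2$. There is an integer $d$, depending only on $m,L,M,\alpha,\kappa$, with the following property. If $\operatorname{dist}(\theta_s,Z_s)>\rho$, then $\mathcal J(\theta)$ can be increased by at least $\gamma$ by changing only blocks in $W=[s-2d,s+2d]$.*

*Proof.* This is a turnpike argument. Write $\theta=z+e$, with $z_j\in Z_j$ nearest to $\theta_j$, and set $e_j=0$ for times outside the horizon. Subscripts on vectors denote restriction, with zeros elsewhere. Put
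$$U(v)=\mathcal J^*-\mathcal J(z+v),\qquad c_a=\min\Big\{\tau,\ H\sum_{j<a}\alpha^{a-j-1}|e_j|\Big\}.$$

Suppose $|v_j|\le|e_j|$ for all $j$. Cancelling rewards as in the proof of (4) and applying (3) gives
$$|U(v)-U(v_{<a})-U(v_{\ge a})|\le2c_a.$$
For $I=[a,b)$, cut $e$ at $a$ and $b$, and cut $e-e_I$ at $a$. Resetting the blocks in $I$ to $z$ therefore gains
$$U(e)-U(e-e_I)\ge U(e_I)-4c_a-2c_b\ge\kappa|e_I|^2-4c_a-2c_b. \tag{12}$$

Let $C_0=(6\tau+\gamma)/\kappa$. If $|e_W|^2\ge C_0$, take $I=W$ in (12).

Otherwise, $\sum_{j\in W}|e_j|\le\sqrt{5dC_0}$. The averages of $c_a$ over $a\in(s-d,s]$ and of $c_b$ over $b\in(s,s+d]$ are then both at most
$$\frac H{1-\alpha}\Big(\sqrt{5C_0/d}+\pi\sqrt m\,\alpha^d\Big).$$
Choose $d$ so that this is at most $\gamma/6$, and choose $a,b$ with $c_a,c_b\le\gamma/6$. Since $s\in I$, the gain in (12) is at least $\kappa\rho^2-\gamma=\gamma$. ∎

### A.5 Proof of Proposition 2

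The inputs $\frac12,-\frac12,-\frac12,\dots$ show that $\mathcal J^*\ge T-1$. Put $\sigma^2=2\eta/\beta$.

Suppose first that $\sigma\le2^{-T/8}$. While all $|\theta_t|<1/12$, we have $|y_t|<1/4$, so the reward and its gradient vanish. Until it leaves this region, the iterate is a Gaussian random walk. By Kolmogorov's inequality, it leaves by step $K$ with probability at most $144TK\sigma^2\le144T2^{-T/8}$. Hence $\mathbb E\mathcal J(\theta^K)=o(1)$.

Suppose next that $\sigma>2^{-T/8}$. Condition on everything except the last noise added to block $0$. Then $p_t=3\cdot2^{t-1}\sin\theta_0^K+\text{const}$, and $\theta_0^K$ has density $O(2^{T/8})$.

A nonzero reward at time $t$ confines $\sin\theta_0^K$ to an interval of length $O(2^{-t})$. This confines $\theta_0^K$ to a set of measure $O(2^{-t/2})$. For $t>T/2$, the event has probability $O(2^{-T/8})$. Hence $\mathbb E\mathcal J(\theta^K)\le T/2+o(1)$. ∎

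### A.6 Proof of Proposition 3

**Construction.** The state is $(z,y)$, initially zero, where $z\in\mathbb R^{mh}$ is a shift register holding the last $h$ inputs. The policy is $u_t=\sin\theta_t$, and the reward is $y$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and has $\chi(1)=1$. For hidden vectors $\sigma^j\in\{\pm1\}^{mh}$, $1\le j<T/h$, set
$$y_{t+1}=\begin{cases}\chi\big(\langle\sigma^j,z_t\rangle/(mh)\big)&\text{if }t=jh,\\ y_t&\text{otherwise.}\end{cases}$$
The model replaces $\chi$ by $0$. Entering each $\sigma^j$ into the register attains $\mathcal J^*=T-h$.

The derivative bounds are absolute, and $\Delta=O((mh)^{-1/2})$. Only the most recent reset affects $y$, so $\Phi_{t,s}$ and $\hat\Phi_{t,s}$ are bounded by an absolute constant. They vanish for $t-s-1\ge2h$. Since $\alpha^{2h}\ge1/4$, Assumption 1 holds with an absolute $M$.

**Lower bound.** Draw the $\sigma^j$ independently and uniformly, and fix $j$. Couple the learner's run with a run on the system in which $\chi$ is replaced by $0$ at time $jh$ only. The second run is independent of $\sigma^j$.

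The two runs give identical observations, including derivatives, until $\langle\sigma^j,z_{jh}\rangle\ge mh/2$ in some rollout. By Hoeffding's inequality, each rollout of the second run meets this condition with probability at most $e^{-mh/8}$.

Count the output policy as one more rollout. With probability at least $1/2$, it earns nothing at times $jh+1,\dots,(j+1)h$. Summing over $j$, the expected gap is at least $(T-h)/(2T)\ge1/4$. Some fixed choice of the hidden vectors attains at least this average. ∎

### A.7 Proof of Proposition 4

**Construction.** Let $\Delta\le1/50$ and $\ell=\lceil\log_2(1/\Delta)\rceil$. Fix a smooth $V:\mathbb T\to[0,1]$ with $V(z)=z^2/2$ for $|z|\le1$, with $V\ge1/2$ elsewhere, and with $|V'|\le2$. Then $V'^2\le8V$, $\sin^2\le2V$ and $1-\cos\le4V$.

Split the parameters into consecutive groups $\vartheta=(\vartheta_0,\dots,\vartheta_\ell)$. For each group define
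$$\phi_i=\vartheta_i-2\vartheta_{i-1},\qquad U(\vartheta)=\tfrac1{50}V(\vartheta_0)+\sum_{i=1}^\ell V(\phi_i).$$

Let $u_t=(\cos\theta_t,\sin\theta_t)$, and let $Q$ be rotation by $\pi/2$. On states $(x^1,x^2,x^3)\in(\mathbb R^2)^3$ with a fixed initial condition, set
$$F=(u,\,x^1,\,u),\qquad \hat F=(u,\,x^1,\,u-\Delta Qu).$$
The reward following $\vartheta_i$ is $1+\frac12(|x^3|^2-1)$ minus the $i$th term of $U$. That term is a smooth function of the unit vectors $x^1,x^2$, and we extend it smoothly.

The matrix $A_t=\hat A_t$ is constant and nilpotent, so Assumption 1 holds as claimed. On real trajectories $|x^3|=1$, so $\mathcal J^*-\mathcal J$ is the sum of $U$ over the groups. The model's derivative of $x^3$ with respect to $\theta_t$ is $Qu+\Delta u$, which adds $\Delta$ to every coordinate of the estimated gradient. Each group therefore evolves by
$$\vartheta^+=\vartheta+\eta(\Delta\mathbf 1-\nabla U)+\sqrt{2\eta/\beta}\,\xi.$$

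Let $U_k$ be the value of $U$ at iterate $k$, and let $\bar U=K^{-1}\sum_{k<K}\mathbb EU_k$. It suffices to bound $\liminf\bar U$ below by an absolute positive constant. Write $\phi=G\vartheta$, and let $C_1$ be a large absolute constant.

**Low noise: $\beta\ge C_1\ell$.** Start from any state with $U\le0.08$. Lift it to $\mathbb R^{\ell+1}$ so that $\|\phi\|_\infty\le0.4$. Let $v=(1,2,\dots,2^\ell)$, and consider the next $n_0=\lceil20|v|^2/\eta\rceil$ steps.

We first show that the gears stay engaged. While $\|\phi\|_\infty\le1$,
$$\phi^+=(I-\eta GG^\top)\phi+\eta f+\sqrt{2\eta/\beta}\,G\xi,\qquad \|f\|_\infty\le\Delta+\tfrac4{50}\le0.1.$$
The matrix $GG^\top$ has diagonal entries $5$ and adjacent entries $-2$. Thus $\|I-\eta GG^\top\|_\infty\le1-\eta$ and $\|GG^\top\|_\infty\le9$.

Divide the steps into $O(4^\ell)$ epochs of length $\lceil1/\eta\rceil$. Let $Y$ be the sum of the noise terms since the start of the current epoch. Each coordinate of $Y$ has variance at most $12/\beta$. For $C_1$ large, the Gaussian maximal inequality and a union bound give $\|Y\|_\infty\le0.01$ throughout, with probability at least $3/4$.

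On this event, $X=\phi-Y$ satisfies $\|X^+\|_\infty\le(1-\eta)\|X\|_\infty+0.19\eta$ within each epoch. After $j$ steps of an epoch,
$$\|\phi\|_\infty\le(1-\eta)^j\|\phi_{\rm start}\|_\infty+0.2.$$
By induction, every epoch starts with $\|\phi\|_\infty\le0.4$, and $\|\phi\|_\infty\le0.6$ throughout.

We next show that the first gear turns. The quantity $\psi=\langle v,\vartheta\rangle/|v|^2$ is a weighted average of the numbers
$$2^{-i}\vartheta_i=\vartheta_0+\sum_{1\le j\le i}2^{-j}\phi_j,$$
so $|\psi-\vartheta_0|\le1$. Since $Gv=0$, the drift of $\psi$ per step is
$$\frac\eta{|v|^2}\Big(\Delta(2^{\ell+1}-1)-\tfrac1{50}V'(\vartheta_0)\Big)\in\Big[\frac{\eta}{2|v|^2},\ \frac{5\eta}{|v|^2}\Big].$$
Its accumulated noise has variance at most $42/\beta$. By Kolmogorov's inequality, this noise stays within $1/2$ with probability at least $3/4$.

With probability at least $1/2$, then, $\vartheta_0$ stays within $3/2$ of an increasing sequence that advances by at least $10$, in increments of at most $5\eta/|v|^2$. That sequence crosses an interval $[\pi-\frac12,\pi+\frac12]$ modulo $2\pi$ and spends at least $n_0/200$ steps in it. During those steps, $\vartheta_0$ is more than $1$ from $2\pi\mathbb Z$, so $U\ge1/100$.

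Put $c_1=1/40000$. The Markov property and Markov's inequality give, for every $k$,
$$\frac1{n_0}\sum_{j=1}^{n_0}\mathbb EU_{k+j}\ge c_1\Pr(U_k\le0.08)\ge c_1(1-13\,\mathbb EU_k).$$
Averaging over $k$ yields $\liminf\bar U\ge c_1/(1+13c_1)$.

**High noise: $\beta<C_1\ell$.** Let $b=G(\Delta\mathbf 1-\nabla U)$, so that $|b|^2\le C(U+\ell\Delta^2)$ for an absolute $C$. The noise in $\phi_i$ has variance $10\eta/\beta$. Therefore
$$\mathbb E[\cos\phi_i^+\mid\vartheta]=e^{-5\eta/\beta}\cos(\phi_i+\eta b_i)\le e^{-5\eta/\beta}\cos\phi_i+\eta(b_i^2+\sin^2\phi_i).$$
Sum over $i$, average over $k<K$, and use $\sum_i\cos\phi_i\ge\ell-4U$. This gives
$$(1-e^{-5\eta/\beta})(\ell-4\bar U)\le C\eta(\bar U+\ell\Delta^2)+2\ell/K.$$
Here $1-e^{-5\eta/\beta}\ge\eta/(C_1\ell)$. So either $\bar U\ge\ell/8$, or
$$\frac1{2C_1}\le C(\bar U+\ell\Delta^2)+\frac{2\ell}{\eta K}.$$
For sufficiently small $\Delta$, both alternatives bound $\liminf\bar U$ below by an absolute positive constant.

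In either noise regime, each group of $\ell+1$ time steps loses a constant amount of reward. Dividing by $\ell+1$ proves the proposition. ∎
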